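# A Meeting-Size Threshold for Consensual Dynamics on Dense Networks with Complementarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A friendship network may persist because nobody gains from changing a few links, even though everybody would gain from changing many. This paper determines how many are needed in the $k$-player consensual dynamic of Badev (2021), whose speed was computed there only for zero payoffs. The $n$ players are identical, and externalities are nonnegative and scaled by $1/n$, with coefficients of any size. Away from critical parameter values and as $n\to\infty$: (a.) there is an explicit threshold for $k/n$ below which convergence is exponentially slow; (b.) above it, convergence takes $O(n^2\log n/k)$ periods from any initial state if the equilibrium smoking rate is unique, and is exponentially slow otherwise; (c.) in the fast case the spectral gap has a closed form, up to a factor $1+o(1)$. Depending on the payoffs, the threshold can be absent, take any value in $(0,1)$, or exceed one.

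## 1 Introduction

An individual who reconsiders one friendship takes her other friendships as given. An individual who reconsiders many at once can leave one circle of friends, or build another, in a single move. When friendships are complements, the two can reach opposite conclusions about the same network. This paper studies what that difference implies for the time a population needs to reach its long-run distribution.

The setting is the game of links and behaviors in Badev (2021). In its $k$-player consensual dynamic ($k$CD) with random utility, one player per period revises her behavior, say smoking, together with $k-1$ of her links. The stationary distribution does not depend on $k$ and serves as the likelihood of the model, so it matters how quickly it is approached. Theorem 2 of that paper computes the second eigenvalue of the $k$CD when all payoffs are zero. Nonzero payoffs are left open, with the suggestion that meetings of size proportional to $n$ may avoid the slow convergence known for small revisions.

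This paper settles both questions, asymptotically and off the critical cases, for identical players with complementarities in the dense scaling. All terms of the payoff are present: aggregate and local peer effects, clustering, and the degree term, the last as an economy of scale. None of their coefficients needs to be small.

### 1.1 Conclusions from the analysis

The link payoffs support one or two stable network densities. With two, there is an explicit number $\alpha_c>0$ such that both act as traps when $\lim k/n<\alpha_c$, and only one survives when $\lim k/n>\alpha_c$. If $\alpha_c<1$ and behaviors have a unique equilibrium, the convergence time drops at this threshold from $e^{\Theta(n)}$ to $O(n\log n)$.

The suggestion that large meetings cure slow convergence is therefore right on an open set of payoffs. But no fixed share $k/n<1$ works throughout that set, and for other payoffs even $k=n$ fails.

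When convergence is fast, the spectral gap is asymptotically the smaller of a link rate and a behavior rate. The link rate is at least proportional to $k-1$, while the behavior rate does not depend on $k$.

### 1.2 Related literature

Logit revision goes back to Blume (1993), and Auletta et al. (2012) bound its mixing time in potential games. Badev (2026) studies the speed of block logit revisions in a model of teams. The equation for the smoking rate below is of the type in Brock and Durlauf (2001).

The closest results concern exponential random graphs with nonnegative interactions, which have no behaviors. Bhamidi, Bresler and Sly (2011) show that one-link revisions mix in $\Theta(n^2\log n)$ steps when the equilibrium density is unique and nondegenerate. With two stable densities, they show that every chain changing $o(n)$ links per step needs $e^{\Omega(n)}$ steps. In response, Mele (2017) proposes samplers with large steps. Bresler, Nagaraj and Nichani (2024) obtain fast approximate sampling in the slow regime from a well-chosen initial law, and Fang, Liu and Wang (2026) prove a result of that kind for two-star models with a fixed number of links. The present paper covers revisions of order $n$ and the worst initial state. The threshold in the revision size and the eigenvalue formula with interactions appear to be new.

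Several ideas in the proofs are borrowed. The scheme of a burn-in followed by contraction is from Bhamidi, Bresler and Sly. Bresler, Nagaraj and Nichani bracket the network between Erdős–Rényi graphs and study one vertex against a frozen background. The coupling combines Propp and Wilson (1996) with disagreement estimates in the manner of Dobrushin (1970). The ratio $\operatorname{logit}p/(2p-1)$, which enters the threshold, also gives a static phase boundary in Fang, Liu and Wang.

## 2 A game on a dense endogenous network

### 2.1 Players and preferences

A state $S=(a,g)$ lists behaviors $a_i\in\{0,1\}$ for $i=1,\dots,n$ and undirected links $g_{ij}\in\{0,1\}$, with $g_{ii}=0$ and degrees $d_i=\sum_jg_{ij}$. The game has the potential

$$
\begin{aligned}
\mathcal P(S)={}&v\sum_i a_i+w\sum_{i<j}g_{ij}+\frac{\phi}{n}\sum_{i<j}a_ia_j+\frac1n\sum_{i<j}g_{ij}\big[\phi_Sa_ia_j+\phi_N(1-a_i)(1-a_j)\big]\\
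&+\frac qn\sum_{i<j<l}g_{ij}g_{jl}g_{il}+\frac sn\sum_i\binom{d_i+1}{2}.
\end{aligned}
$$

This corresponds to the payoffs of Badev (2021) with identical players, externalities divided by $n$, and degree parameter $\psi=-s/n$.

**Assumption 1.** *The parameters do not depend on $n$, with $v,w\in\mathbb R$ and $\phi,\phi_S,\phi_N,q,s\ge0$.*

A *coordinate* $\nu$ is a behavior or a link. Let $\nabla_\nu f$ be the change in $f$ when $S_\nu$ goes from $0$ to $1$. The incremental payoffs $h_\nu=\nabla_\nu\mathcal P$ are

$$h_{ij}=w+\frac1n\sum_{l\ne i,j}\big[qg_{il}g_{jl}+s(g_{il}+g_{jl})\big]+\frac{2s+\phi_Sa_ia_j+\phi_N(1-a_i)(1-a_j)}n,\tag{1}$$

$$h_i=v+\frac1n\sum_{j\ne i}\big[(\phi+(\phi_S+\phi_N)g_{ij})a_j-\phi_Ng_{ij}\big].\tag{2}$$

The scaling keeps them bounded as the population grows.

### 2.2 Equilibrium densities

Let $\sigma(x)=1/(1+e^{-x})$ and $\operatorname{logit}=\sigma^{-1}$. Define

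$$R(p)=w+qp^2+2sp-\operatorname{logit}p,\qquad J(p)=qp+s.$$

A zero of $R$ is a density that logit choices reproduce. The number $J(p)$ measures the complementarity between two links of one player.

If $(q,s)\ne(0,0)$, the zeros of $R'$ solve $\log[2p(1-p)J(p)]=0$, and the left side has a negative second derivative. If $q=s=0$, then $R'<0$. Hence $R$ has at most three zeros, counted with multiplicity.

**Assumption 2.** *Every zero of $R$ is simple.*

Since $R$ runs from $+\infty$ to $-\infty$, it has one zero or three zeros $p_1<p_2<p_3$. Call a zero *stable* if $R'(p)<0$, that is, if $2p(1-p)J(p)<1$. A unique zero is stable. Among three, $p_1$ and $p_3$ are the stable ones.

**Definition 1.** *The resistance of a zero $p$ is*

$$A(p)=\frac{\operatorname{logit}p}{(p-\frac12)J(p)},$$

*with $A(\frac12)=4/J(\frac12)$, and $A=\infty$ if $J=0$. The threshold is $\alpha_c=\min\{A(p_1),A(p_3)\}$ if $R$ has three zeros, and $\alpha_c=-\infty$ if it has one.*

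To interpret $A$, let a player revise a share $\alpha$ of her links in a random network of density $p$. She has as many ways to give these links density $1-p$ as to give them density $p$. To first order, the former changes her payoff per revised link by $(1-2p)\operatorname{logit}p+\frac\alpha2J(p)(1-2p)^2$. For $p\neq\frac12$ this is positive exactly when $\alpha>A(p)$.

**Proposition 1.** *With assumptions 1 and 2:*

1. *Some stable zero has resistance at least one. If $\alpha_c<1$, there is exactly one such zero, denoted $p^*$.*
2. *Every number in $(0,1)$ is the threshold for some $(w,q)$ with $s=0$. If $q=0$, $s>2$ and $w=-s$, then $\alpha_c=2$.*

All proofs are in appendix A. When $\alpha_c<1$, the response of behaviors to a smoking rate $m$ at density $p^*$ is

$$\beta(m)=\sigma(v-\phi_Np^*+\Gamma m),\qquad \Gamma=\phi+(\phi_S+\phi_N)p^*.$$

**Assumption 3.** *If $\alpha_c<1$, then $\beta'\neq1$ at every fixed point of $\beta$.*

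By the argument used for $R$, the map $\beta$ then has one or three fixed points.

### 2.3 An example

Let $w=-15$, $q=20$, and set the other parameters to zero. Links are costly and shared friends are valuable. Numerically, the stable densities are $p_1\approx3\cdot10^{-7}$ and $p_3\approx0.990$, with $\alpha_c=A(p_3)\approx0.475$ and $p^*=p_1$. By theorem 1 below, convergence takes exponentially many periods if $k=\lfloor0.45n\rfloor$, because the almost complete network is a trap. It takes $O(n\log n)$ periods if $k=\lfloor0.5n\rfloor$.

## 3 Consensual dynamic. A threshold in the meeting size

### 3.1 $k$CDs with random utility

Each period a *meeting* is drawn uniformly. It consists of a player $i$ and a set $K$ of $k-1$ other players. Player $i$ then makes a logit choice among the $2^k$ values of the block $B=\{a_i\}\cup\{g_{ij}:j\in K\}$. Equivalently, $B$ is redrawn from $\pi\propto e^{\mathcal P}$ conditional on all other coordinates. This is the transition rule in the proofs of theorems 1 and 2 of Badev (2021), with shocks of unit scale.

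In one period a given behavior is revised with probability $1/n$, and a given link with probability

$$\rho=\frac{2(k-1)}{n(n-1)}.$$

The transition matrix $P_k$ is an average of conditional expectations, so it is reversible with nonnegative eigenvalues. Let $\lambda_k$ be the second largest. Let $\tau_k$ be the first period at which, from every initial state, the law of the chain is within $1/4$ of $\pi$ in total variation.

### 3.2 Speed of convergence

Throughout, $2\le k=k(n)\le n$ and $k/n\to\alpha\in[0,1]$. Bounded $k$ is included, with $\alpha=0$.

**Theorem 1.** [THRESHOLD] *With assumptions 1–3, there are $c,C>0$ such that for large $n$:*

1. *If $\alpha>\alpha_c$ and $\beta$ has one fixed point, then $\tau_k\le Cn^2\log n/k$.*
2. *If $\alpha<\alpha_c$, or if $\alpha>\alpha_c$ and $\beta$ has three fixed points, then $\tau_k\ge e^{cn}$ and $1-\lambda_k\le e^{-cn}$.*
3. *If $\alpha_c<1$, then $\tau_k\le e^{Cn}$ and $1-\lambda_k\ge e^{-Cn}$, whatever $\alpha$ is.*

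The next result gives the eigenvalue in the whole fast region.

**Theorem 2.** [SECOND EIGENVALUE] *With assumptions 1–3, let $\alpha>\alpha_c$ and let $m^*$ be the only fixed point of $\beta$. Put $\chi=p^*(1-p^*)J(p^*)<\frac12$ and $\zeta=m^*(1-m^*)\Gamma<1$. Then*

$$1-\lambda_k=(1+o(1))\,\gamma,\qquad \gamma=\min\left\{\frac{2(k-1)}{n(n-1)}\cdot\frac{1-2\chi}{1-\alpha\chi},\ \frac{1-\zeta}{n}\right\}.\tag{3}$$

The factor $1-2\chi$ is the slowdown from the feedback of a link on the other links at its two ends. The factor $1/(1-\alpha\chi)$ is the part of this feedback that a player takes into account within one meeting.

At zero payoffs $\chi=\zeta=0$, and (3) is exact for every $n$. Indeed, as in Badev's proof, the functions $\prod_{\nu\in\mathcal C}(-1)^{S_\nu}$, indexed by sets $\mathcal C$ of coordinates, form an eigenbasis. Their eigenvalues are $\Pr(B\cap\mathcal C=\emptyset)$, so $1-\lambda_k=\min\{\rho,1/n\}$. The formula in the June 2020 arXiv version of Badev's theorem 2 gives $\rho/2$ instead. It counts revisions of a link by one end only, whereas an undirected link can be revised by both.

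### 3.3 Discussion

#### 3.3.1 Ranking the $k$CDs

Suppose $0<\alpha_c<1$ and $\beta$ has one fixed point. The limit of $n(1-\lambda_k)$ is zero for $\alpha<\alpha_c$. For $\alpha>\alpha_c$ it equals

$$\min\Big\{\frac{2\alpha(1-2\chi)}{1-\alpha\chi},\,1-\zeta\Big\}.$$

The speed therefore jumps at the threshold. Beyond it, larger meetings help for as long as links are the slower component. Once behaviors are slower, they bring no first-order gain.

#### 3.3.2 A $k$CD with random $k$

Write $\operatorname{Var}_B$ for the variance under $\pi$ conditional on the coordinates outside $B$. Then

$$1-\lambda_k=\min_f\frac{\mathcal E_k(f)}{\operatorname{Var}_\pi f},\qquad \mathcal E_k(f)=\mathbb E[\operatorname{Var}_Bf],\tag{4}$$

where $f$ is nonconstant and the expectation is over the meeting and $\pi$. If $k$ is drawn independently each period from a fixed law, $\mathcal E_k$ is replaced by its average.

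Keep the hypotheses of section 3.3.1 and fix $\alpha_1\in(\alpha_c,1]$. Theorem 2, applied along subsequences, gives $1-\lambda_k\ge c/n$ uniformly over $k\ge\alpha_1n$. Thus any fixed positive probability of such meetings secures a gap of order at least $1/n$, even if all other meetings are pairwise.

## 4 Concluding remarks

For identical players with complementarities in a dense network, the stationary distribution is the same for every meeting size, but the time needed to reach it can be exponential or almost linear in $n$. Off the critical cases, two scalar equations and the resistance $A$ decide which.

The results do not cover heterogeneous players, convex link costs, sparse scalings or the case $\alpha=\alpha_c$. They also count periods of exact logit revision, and do not address the cost of computing one such revision.

## A Proofs

All estimates are for large $n$. The constant $C$ and those implicit in $O(\cdot)$ depend only on the payoffs and $\alpha$. The constant $c>0$ may also depend on the tolerances and intervals chosen below. No constant depends on $n$ or on time. A quantity is *negligible* if it is at most $e^{-cn}$, and an event is negligible if its probability is.

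### A.1 One revision in a network of given density

Let $H(x)=-x\log x-(1-x)\log(1-x)$. For $p,x\in[0,1]$ put

$$G_p(x)=\big[w+sp+(1-\alpha)pJ(p)\big]x+\tfrac\alpha2J(p)x^2+H(x).$$

Let $\Phi^-(p)$ and $\Phi^+(p)$ be the smallest and largest maximizers of $G_p$. Both are interior. The derivative

$$G_p'(x)=w+sp+J(p)\big[(1-\alpha)p+\alpha x\big]-\operatorname{logit}x$$

is nondecreasing in $p$, and strictly increasing unless $q=s=0$. Also $G_p'(p)=R(p)$.

For intervals $Q'=[\underline p',\overline p']\subseteq Q=[\underline p,\overline p]\subseteq[0,1]$, write $Q\to Q'$ if

$$\underline p'<\Phi^-(\underline p)\quad\text{and}\quad\Phi^+(\overline p)<\overline p'.$$

**Lemma 1.**

(i) *$\Phi^-$ and $\Phi^+$ are nondecreasing. In particular, $Q\to Q'$ implies $Q'\to Q'$.*

(ii) *Let $R(p)=0$. If $\alpha<A(p)$, then $p$ is the only maximizer of $G_p$. If $\alpha>A(p)$, it is not a maximizer.*

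(iii) *A stable zero $p$ with $\alpha<A(p)$ lies in arbitrarily short intervals $Q$ with $Q\to Q$.*

(iv) *Some stable zero has $A\ge\alpha$. If $\alpha>\alpha_c$, then for every $\varepsilon>0$ there is a finite chain $[0,1]=Q_0\to\dots\to Q_M\subseteq[p^*-\varepsilon,p^*+\varepsilon]$.*

*Proof.* (i) Let $p\le p'$. Suppose $x$ maximizes $G_p$ and $x'<x$ maximizes $G_{p'}$. Then

$$0\le G_p(x)-G_p(x')\le G_{p'}(x)-G_{p'}(x')\le0.$$

So both points maximize both functions, which gives the claim.

(ii) If $J(p)=0$, then $G_p$ is strictly concave and the claim is clear. Otherwise, write $G_p(x)$ as $b(x-\frac12)$ plus a function symmetric about $\frac12$, where

$$b=G_p'(\tfrac12)=(p-\tfrac12)J(p)(A(p)-\alpha).$$

If $b>0$, all maximizers lie in $(\frac12,1)$. There $G_p'$ is strictly concave and starts positive, so it has exactly one zero. The case $b<0$ is symmetric. Since $G_p'(p)=0$, this proves the claim for $p\ne\frac12$. For $p=\frac12$, use $G_p''(x)=\alpha J(p)-1/(x(1-x))$.

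(iii) By (ii) and continuity, all maximizers of $G_{p'}$ tend to $p$ as $p'\to p$. Stability gives $G_{p'}''(x)<0$ for $(p',x)$ near $(p,p)$. So for $p'$ near $p$, the difference $\Phi^\pm(p')-p'$ has the sign of $G_{p'}'(p')=R(p')$. This is the sign of $p-p'$.

(iv) Call $p$ *reachable* if there is a finite sequence $0=r_0<\dots<r_m=p$ with $r_{j+1}<\Phi^-(r_j)$ for all $j<m$. Let $r$ be the supremum of the reachable points. If $p$ is reachable, then $\Phi^-(p)>p$ by (i), and every point of $[p,\Phi^-(p))$ is reachable. Hence $p<\Phi^-(p)\le r$.

Let reachable points $p$ increase to $r$. Then $x=\Phi^-(p)\to r$, so $r$ maximizes $G_r$. Therefore $R(r)=0$ and, by (ii), $A(r)\ge\alpha$. If $q=s=0$, the only zero is stable. Otherwise $R(x)=G_x'(x)>G_p'(x)=0$ at points $x$ approaching $r$ from the left, so the simple zero $r$ is stable.

The same argument, starting from $1$ and using $\Phi^+$, gives decreasing sequences that approach a stable zero $r'$ with $A(r')\ge\alpha$. If $\alpha>\alpha_c$, only one stable zero has $A\ge\alpha$, so $r=r'$. The case $\alpha=1$ shows that this zero has $A\ge1$, so it is $p^*$. Now pair an increasing with a decreasing sequence, repeating the last term of the shorter one. ∎

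**Proof of proposition 1.** Part 1 is the first claim of lemma 1(iv) with $\alpha=1$, together with the definition of $\alpha_c$.

For part 2, fix $\alpha_0\in(0,1)$ and $s=0$. For small $p$ set

$$q=\frac{\operatorname{logit}p}{\alpha_0\,p\,(p-\frac12)},\qquad w=\operatorname{logit}p-qp^2.$$

Then $R(p)=0$ and $A(p)=\alpha_0$. This zero is stable because $qp^2\to0$ as $p\to0$. Moreover $R(\frac12)=q(\frac12-p)(\frac12+p-\alpha_0p)>0$, so $R$ has further zeros in $(p,\frac12)$ and $(\frac12,1)$. All three must be simple, and part 1 gives $\alpha_c=\alpha_0$.

In the last case $R(p)=2s(p-\frac12)-\operatorname{logit}p$. It has three zeros, and $A(p_1)=A(p_3)=2$. ∎

### A.2 A coupling

Attach a *label* $V_\nu\in(0,1)$ to each coordinate. For $Q=[\underline p,\overline p]$, call $\nu$ *$Q$-bracketed* if

$$\mathbf 1\{V_\nu\le\underline p\}\le S_\nu\le\mathbf 1\{V_\nu\le\overline p\}.$$

This holds trivially for $Q=[0,1]$, and it is preserved when $Q$ is enlarged.

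To revise a set $B$ of coordinates, take independent variables $\nu_r$ and $U_r$ for integers $r\le0$, with $\nu_r$ uniform on $B$ and $U_r$ uniform on $(0,1)$. Move $r$ sets coordinate $\nu_r$ to $\mathbf 1\{U_r\le\sigma(h_{\nu_r})\}$ and sets its label to $U_r$.

Since $h$ is bounded, almost surely infinitely many stretches of moves set all of $B$ to one regardless of the state. Running the moves from $r=-\infty$, with the coordinates outside $B$ frozen as in $S$, therefore gives a well-defined state $\hat S$ and labels $\hat V$. The same moves applied to a second state $S'$ give $\hat S'$.

**Lemma 2.** *The state $\hat S$ has law $\pi$ conditioned to agree with $S$ outside $B$, and the new labels are independent uniforms. For $\nu\in B$ and any interval $Q$,*

$$\Pr(\hat S_\nu\ne\hat S'_\nu)=\mathbb E\big|\sigma(h_\nu(\hat S))-\sigma(h_\nu(\hat S'))\big|,\tag{5}$$

$$\Pr(\nu\text{ is not $Q$-bracketed in }(\hat S,\hat V))\le\Pr\big(\sigma(h_\nu(\hat S))\notin Q\big).\tag{6}$$

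*Proof.* The states after successive moves form a stationary version of the one-coordinate logit chain on $B$. Its only invariant law is the stated conditional law. The new labels are distinct $U_r$, whose indices depend only on the sequence $(\nu_r)$.

Condition on the index $r$ of the last move at $\nu$. This does not affect $U_r$ or the moves before $r$. So the pair of states just before move $r$ has the law of $(\hat S,\hat S')$ and is independent of $U_r$. That move fixes $\hat S_\nu$, $\hat S'_\nu$ and $\hat V_\nu=U_r$, which gives (5) and (6). ∎

Run the $k$CD in this way, with fresh moves each period and independent uniform initial labels. The initial state may depend on these labels. Two copies $S_t,S_t'$ share the meetings and moves, and hence the labels. Given all meetings, the labels at any fixed time are independent uniforms.

### A.3 Brackets persist and tighten

Suppose $\alpha_c<1$, so that $\beta$ is defined. For $Y'=[\underline m',\overline m']\subseteq Y=[\underline m,\overline m]\subseteq[0,1]$, write $Y\Rightarrow Y'$ if $\underline m'<\beta(\underline m)$ and $\beta(\overline m)<\overline m'$. Since $\beta$ is nondecreasing, this implies $Y'\Rightarrow Y'$. Part (i) of the next lemma holds for every value of $\alpha_c$.

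**Lemma 3.** *The following events are negligible, uniformly in $t$ and the initial state.*

(i) *For $Q\to Q'$: all links are $Q$-bracketed at time $t$, and some link revised in period $t+1$ is not $Q'$-bracketed afterwards.*

(ii) *For $Y\Rightarrow Y'$ and $Q\to Q$, with $Q\subseteq[p^*-\varepsilon',p^*+\varepsilon']$ and $\varepsilon'$ small enough given $Y,Y'$: at time $t$ all links are $Q$-bracketed and all behaviors are $Y$-bracketed, and the behavior revised in period $t+1$ is not $Y'$-bracketed afterwards.*

*Proof.* (i) Fix the meeting $(i,K)$. By (6) and a union bound, it suffices to show that, on the event that all links are $Q$-bracketed at time $t$, we have $\sigma(h_{ij}(\hat S))\in Q'$ for all $j\in K$ outside a negligible event. We prove the lower bound. The upper bound follows by reversing the inequalities and using $\overline p$ and $\Phi^+$.

*The law of the revised links.* Write $y_j$ for the new value of $g_{ij}$, $j\in K$, and put

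$$W_g(y)=\sum_{j\in K}b_j(g)y_j+\frac1n\sum_{\{j,l\}\subseteq K}(qg_{jl}+s)y_jy_l,$$

$$b_j(g)=w+\frac sn\sum_{l\ne i,j}g_{jl}+\frac1n\sum_{l\notin K\cup\{i\}}(qg_{jl}+s)g_{il}.$$

The remaining terms of $\mathcal P$ vary by $O(1)$ over the values of the block. So the law of $y$ is at most $C$ times the law $\mu_g\propto e^{W_g}$. By (1), $h_{ij}(\hat S)=\nabla_jW_g(y)+O(1/n)$.

Let $p=\underline p$ and $z_{jl}=\mathbf 1\{V_{jl}\le p\}$, using the labels at time $t$. On the bracketing event $g\ge z$, so $\nabla_jW_g(y)\ge\nabla_jW_z(y')$ whenever $y\ge y'$. The theorem of Holley (1974), in its one-coordinate form, says that two positive laws on a cube whose conditional odds are ordered in this way are stochastically ordered. Thus $\mu_g$ gives every increasing event at least its $\mu_z$-probability.

It now suffices to find $\eta>0$ such that, for $z$ outside a negligible event, the increasing event

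$$\Big\{y:\ \min_{j\in K}\nabla_jW_z(y)\ge\operatorname{logit}\underline p'+\eta\Big\}\tag{7}$$

has $\mu_z$-probability at least $1-e^{-cn}$. This is trivial if $\underline p'=0$.

*Regularity of $z$.* Fix $0<\delta<\eta$. The links of $z$ are independent with mean $p$. By Hoeffding's inequality and a union bound, outside a negligible event, for all $j\in K$ and all $y$,

$$\big|b_j(z)-w-sp-(1-\alpha)pJ(p)\big|\le\delta,\qquad\Big|\frac1n\sum_{l\in K}z_{jl}-\alpha p\Big|\le\delta,$$

$$\Big|\sum_{\{j,l\}\subseteq K}(z_{jl}-p)y_jy_l\Big|\le\delta n^2.$$

The last bound fails with probability at most $e^{-cn^2}$ for each $y$, which allows the union over $y$. Fix such a $z$.

If $\alpha=0$, then $\nabla_jW_z(y)=\operatorname{logit}\Phi^-(p)+O(\delta)$ for every $y$. So every $y$ belongs to (7) when $\eta$ is small.

*The case $\alpha>0$.* With $x=\sum_jy_j/(k-1)$,

$$W_z(y)=\alpha n\,[G_p(x)-H(x)]+O(\delta n).$$

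The number of vectors $y$ with a given $x$ is $e^{\alpha nH(x)+o(n)}$. Call $y$ *bad* if $x<\Phi^-(p)-\eta$, or if for some $j\in K$

$$\sum_{l\in K}z_{jl}y_l<x\sum_{l\in K}z_{jl}-\eta n.$$

For $x\le\Phi^-(p)-\eta$, the function $G_p$ stays a positive distance below its maximum. Among the vectors with a given $x$, the share that are bad for the second reason is at most $ne^{-2\eta^2n}$, by Hoeffding's (1963) inequality for sampling without replacement. Hence

$$\mu_z(\text{bad})\le\exp\{-c_\eta n+O(\delta n)\},$$

where $c_\eta>0$ does not depend on $\delta$. If $y$ is not bad, then

$$\nabla_jW_z(y)\ge w+sp+J(p)\big[(1-\alpha)p+\alpha\Phi^-(p)\big]-O(\eta)=\operatorname{logit}\Phi^-(p)-O(\eta).$$

The equality is the first-order condition for $\Phi^-(p)$. Since $\underline p'<\Phi^-(p)$, choosing first $\eta$ and then $\delta$ small proves the claim about (7).

(ii) By (i), all links are still $Q$-bracketed after the revision, outside a negligible event. Bound (2) from each side by replacing each link and each $a_j$, $j\ne i$, with one of its bracketing indicators. These indicators depend only on the labels. Hoeffding's inequality then gives, outside a negligible event,

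$$\operatorname{logit}\beta(\underline m)-O(\varepsilon')\le h_i(\hat S)\le\operatorname{logit}\beta(\overline m)+O(\varepsilon').$$

For small $\varepsilon'$ this puts $\sigma(h_i(\hat S))$ in $Y'$. Apply (6). ∎

**Proof of theorem 1, part 2.** Let $\alpha<\alpha_c$. Lemma 1(iii) gives disjoint intervals around $p_1$ and $p_3$, each satisfying $Q\to Q$. Start from the links $g_\nu=\mathbf 1\{V_\nu\le p_1\}$. By lemma 3(i), they remain bracketed by the first interval for $t$ periods with probability at least $1-te^{-cn}$. At $t=\lfloor e^{cn/2}\rfloor$, the link density is therefore within $o(1)$ of that interval with probability tending to one. The same holds for $p_3$. The two laws at time $t$ are at total variation distance $1-o(1)$, so $\tau_k>t$.

Now let $\alpha>\alpha_c$ and let $\beta$ have three fixed points. The outer two have $\beta'<1$, so they lie in disjoint intervals with $Y\Rightarrow Y$. Lemma 1(iv) gives an arbitrarily short $Q\ni p^*$ with $Q\to Q$. Start from $g_\nu=\mathbf 1\{V_\nu\le p^*\}$ and $a_i=\mathbf 1\{V_i\le m\}$, with $m$ either outer fixed point. Both parts of lemma 3 apply, and the same argument, used on the smoking rate, gives $\tau_k\ge e^{cn}$.

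Finally, an irreducible reversible chain with nonnegative eigenvalues satisfies

$$\tau_k\le1+\frac{\log(4/\min_S\pi(S))}{1-\lambda_k}\tag{8}$$

(Levin and Peres 2017, chapter 12). The logarithm is $O(n^2)$, so $1-\lambda_k\le e^{-cn}$. ∎

### A.4 Contraction

Assume the hypotheses of theorem 2 and fix a small $\varepsilon>0$. Iterating $m\mapsto(m+\beta(m))/2$ from $0$ and from $1$ gives a finite chain

$$[0,1]\Rightarrow\dots\Rightarrow Y_*\subseteq[m^*-\varepsilon,m^*+\varepsilon].$$

Choose $\varepsilon'\le\varepsilon$ small enough for lemma 3(ii) to apply to each step of this chain and to $Y_*\Rightarrow Y_*$. Lemma 1(iv) gives a finite chain $[0,1]\to\dots\to Q_*\subseteq[p^*-\varepsilon',p^*+\varepsilon']$. Call a labelled state *settled* if all links are $Q_*$-bracketed and all behaviors are $Y_*$-bracketed.

Divide time into *rounds*, each ending as soon as every coordinate has been revised within it. Unless one of the events of lemma 3 occurs, each round advances the link bracket by one step until it is $Q_*$. Each later round advances the behavior bracket until it is $Y_*$, and both brackets then persist. So there is a number $M$, independent of $n$, such that the end $T$ of round $M$ satisfies

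$$\Pr(T\le t,\ S_t\text{ is not settled})\le te^{-cn}.\tag{9}$$

The lengths of the rounds are i.i.d., and each exceeds $t$ with probability at most $n^2e^{-t\min\{\rho,1/n\}}$. Since $\gamma\le\min\{\rho,1/n\}$, summing this tail shows that each length $\ell$ has $\mathbb Ee^{(1-\varepsilon)\gamma\ell}=O(n^2/\varepsilon)$. Hence

$$\mathbb E\,e^{(1-\varepsilon)\gamma T}\le n^{3M}.\tag{10}$$

From now on put $z_{ij}=\mathbf 1\{V_{ij}\le p^*+\varepsilon\}$, so that $g\le z$ in a settled state. Fix a time, and a set $K$ of size $k-1$ independent of the labels. By (1), (2) and Hoeffding's inequality, outside a negligible event a settled state satisfies, for all $j\neq l$,

$$
\begin{gathered}
\sigma(h_{jl})=p^*+O(\varepsilon),\qquad\sigma(h_j)=m^*+O(\varepsilon),\\
\frac1n\sum_{j}g_{jl}=p^*+O(\varepsilon),\qquad\frac1n\sum_{j\in K}g_{jl}=\alpha p^*+O(\varepsilon).
\end{gathered}\tag{11}
$$

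The last two estimates also hold for $z$.

For two states whose networks are contained in a graph $z$, put $\Delta_\nu=|S_\nu-S_\nu'|$. Then (1) and (2) give

$$|h_{ij}(S)-h_{ij}(S')|\le\frac1n\sum_{l\ne i,j}\big[(qz_{jl}+s)\Delta_{il}+(qz_{il}+s)\Delta_{jl}\big]+\frac Cn(\Delta_i+\Delta_j),\tag{12}$$

$$|h_i(S)-h_i(S')|\le\frac1n\sum_{j\ne i}\big[(\phi+(\phi_S+\phi_N)z_{ij})\Delta_j+C\Delta_{ij}\big].\tag{13}$$

Let $D_g$ and $D_a$ count the links and the behaviors on which the two copies differ. Define the distance $Z=D_g+\rho n^{3/2}D_a$.

**Lemma 4.** *Let $E$ be an event, determined by the history up to time $t$, on which both copies are settled at time $t$. Then*

$$\mathbb E[Z_{t+1};E]\le\big(1-(1-O(\varepsilon))\gamma\big)\,\mathbb E[Z_t;E]+e^{-cn}.$$

*Proof.* Condition on the history up to time $t$, and mark values at $t+1$ with a hat. We omit error terms whose expectation over $E$ is negligible. All variables are polynomially bounded, so we may assume that $z$ satisfies the degree estimate in (11). By lemma 3, outside a negligible event both new states are settled and satisfy (11). In (5) we may therefore use the Lipschitz constant $p^*(1-p^*)+O(\varepsilon)$ for links, and $m^*(1-m^*)+O(\varepsilon)$ for behaviors.

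With $(i,K)$ the random meeting, put

$$N=\mathbb E\sum_{j\in K}\hat\Delta_{ij},\qquad X=n\,\mathbb E\hat\Delta_i,\qquad J=J(p^*).$$

Apply (12) to the new states and $\hat z$, sum over $j\in K$, and take expectations. Coordinates outside the block keep their values and labels. There are four contributions.

(a) *Terms $\hat\Delta_{il}$ with $l\in K$.* By the last estimate in (11), they contribute at most $(\alpha J+O(\varepsilon))N$.

(b) *Terms $\Delta_{il}$ with $l\notin K$.* Given $i$, two other players satisfy $j\in K$ and $l\notin K$ with probability $\frac{k-1}{n-1}\cdot\frac{n-k}{n-2}$. Sum over $j$ using the degree of $l$ in $z$, and note that $\sum_l\Delta_{il}$ averages to $2D_g/n$ over $i$. The contribution is at most $((1-\alpha)J+O(\varepsilon))\rho D_g$.

(c) *Terms $\Delta_{jl}$.* If $l\in K$, then $\hat z_{il}$ is fresh with mean $p^*+\varepsilon$. Otherwise it equals $z_{il}$, whose average over $i$ is $p^*+O(\varepsilon)$. The probabilities of these two cases, jointly with $j\in K$, are the same for all $i\ne j,l$. So

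$$\mathbb E\big[\mathbf 1\{j\in K,\ l\ne i\}(q\hat z_{il}+s)\big]\le\tfrac{k-1}{n-1}(J+O(\varepsilon)).$$

Summing over ordered pairs $(j,l)$ gives a contribution of at most $(J+O(\varepsilon))\rho D_g$.

(d) *Behavior terms.* They contribute at most $C\rho(X+D_a)$.

Together,

$$N\le(\alpha\chi+O(\varepsilon))N+\big((2-\alpha)\chi+O(\varepsilon)\big)\rho D_g+C\rho(X+D_a).$$

Inequality (13), with $\hat z_{ij}$ averaged as in (c), gives

$$X\le(\zeta+O(\varepsilon))D_a+C(N+D_g/n).$$

Since $\rho\le2/n$ and $\alpha\chi<\frac12$, these two inequalities imply

$$N\le\Big(\frac{(2-\alpha)\chi}{1-\alpha\chi}+O(\varepsilon)\Big)\rho D_g+C\rho D_a,\qquad X\le(\zeta+O(\varepsilon))D_a+\frac CnD_g.$$

Now $\mathbb E\hat D_g=(1-\rho)D_g+N$ and $\mathbb E\hat D_a=(1-\frac1n)D_a+X/n$. Therefore

$$\mathbb E\hat D_g\le\Big(1-\rho\,\frac{1-2\chi}{1-\alpha\chi}+O(\varepsilon\rho)\Big)D_g+C\rho D_a,$$

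$$\mathbb E\hat D_a\le\Big(1-\frac{1-\zeta}n+O(\varepsilon/n)\Big)D_a+\frac C{n^2}D_g.$$

Add the first line to $\rho n^{3/2}$ times the second. Each cross term is $O(n^{-1/2})$ times the contraction of the same variable, so it is absorbed in the $O(\varepsilon)$ terms. ∎

**Proof of theorem 1, part 1.** Let $\gamma'=(1-C\varepsilon)\gamma$, with $C\ge1$ large enough for lemma 4 and $\varepsilon$ small enough that $C\varepsilon<\frac12$. Put $u_t=\mathbb E[Z_t;T\le t]$, so that $u_0=0$. Since $Z\le3n^2$, lemma 4 and (9) give, for $t\le n^3$,

$$u_{t+1}\le e^{-\gamma'}u_t+3n^2\Pr(T=t+1)+e^{-cn}.$$

Iterating and using (10), $u_t\le3n^{3M+2}e^{-\gamma't}+e^{-cn}$. Also $\Pr(T>t)\le n^{3M}e^{-\gamma't}$, and $Z\ge n^{-1/2}$ whenever the copies differ. So for any two initial states,

$$\Pr(S_t\ne S_t')\le n^{3M+3}e^{-\gamma't}+e^{-cn}\qquad(t\le n^3).\tag{14}$$

The rate $\gamma$ is of order $k/n^2$, and the bound on $\tau_k$ follows. ∎

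### A.5 The second eigenvalue

**Proof of theorem 2.** *Lower bound on the gap.* Start the two copies at a maximum and a minimum of an eigenfunction for $\lambda_k$. Comparing its expected values at time $t$ gives $\lambda_k^t\le\Pr(S_t\ne S_t')$. Take $t=\lceil\sqrt n/\gamma\rceil\le n^3$ in (14). This yields $1-\lambda_k\ge(1-O(\varepsilon))\gamma$.

*Upper bound on the gap.* Start the chain from $\pi$ and use (9) and (10) at $t=n^3$. It follows that, for any fixed $K$, (11) holds under $\pi$ outside a negligible event. We apply (4) to $F_g=\sum_{i<j}g_{ij}$ and $F_a=\sum_ia_i$.

First consider their variances. Conditioning on all coordinates other than $\nu$ gives, for any $f$,

$$\mathbb E_\pi\big[(S_\nu-\sigma(h_\nu))f\big]=\mathbb E_\pi\big[\sigma'(h_\nu)\nabla_\nu f\big].\tag{15}$$

Let $\mathcal C$ be the set of links, with $(\theta,\xi)=(p^*(1-p^*),2\chi)$, or the set of behaviors, with $(\theta,\xi)=(m^*(1-m^*),\zeta)$. Put

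$$F=\sum_{\nu\in\mathcal C}S_\nu,\qquad L=\sum_{\nu\in\mathcal C}(S_\nu-\sigma(h_\nu)).$$

Then $L$ has mean zero. We have $\nabla_{ij}h_{il}=(qg_{jl}+s)/n$ and $\nabla_ih_j=(\phi+(\phi_S+\phi_N)g_{ij})/n$, while disjoint links do not interact. So for $\nu\in\mathcal C$ the difference $\nabla_\nu L$ is bounded, and it equals $1-\xi+O(\varepsilon)$ when (11) holds. By (15),

$$\operatorname{Cov}(L,F)=|\mathcal C|(\theta+O(\varepsilon)),\qquad\operatorname{Var}L=|\mathcal C|\big(\theta(1-\xi)+O(\varepsilon)\big).$$

The Cauchy–Schwarz inequality now gives

$$\operatorname{Var}_\pi F\ge|\mathcal C|\Big(\frac{\theta}{1-\xi}-O(\varepsilon)\Big).\tag{16}$$

Next consider the conditional variances. Fix a meeting $(i,K)$, and write $\mathbb E_B$ and $\operatorname{Cov}_B$ for moments conditional on the coordinates outside $B$. For $\nu\in B$ we have $\mathbb E_BS_\nu=\mathbb E_B\sigma(h_\nu)$. By (11) and Markov's inequality, outside a negligible event,

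$$\operatorname{Var}_Ba_i=m^*(1-m^*)+O(\varepsilon),\qquad\operatorname{Var}_Bg_{ij}=p^*(1-p^*)+O(\varepsilon)\quad(j\in K).$$

The first estimate, with (4) and (16), gives $1-\lambda_k\le(1-\zeta+O(\varepsilon))/n$.

For the links, $\operatorname{Var}_BF_g=\sum_{j\in K}\operatorname{Cov}_B(g_{ij},F_g)$, and

$$\operatorname{Cov}_B(g_{ij},F_g)=\operatorname{Var}_B(g_{ij})\big(\mathbb E_B[F_g\mid g_{ij}=1]-\mathbb E_B[F_g\mid g_{ij}=0]\big).\tag{17}$$

Draw $S$ from $\pi$. Set $g_{ij}$ to $1$ in one copy and to $0$ in another, and revise $B\setminus\{g_{ij}\}$ in both by the coupling of lemma 2. The conditional probabilities of $g_{ij}$ are bounded away from $0$ and $1$. So each outcome has law at most $C\pi$, and satisfies (11) outside a negligible event.

Let $N'$ be the expected number of links on which the outcomes differ, including $g_{ij}$. Let $X'$ be the probability that they differ in $a_i$. The outcomes agree outside $B$. Using (5), (12) and (13), with $z$ the union of the two networks, we get up to negligible errors

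$$N'\le1+(\alpha\chi+O(\varepsilon))N'+CX',\qquad X'\le CN'/n.$$

Hence $N'\le(1-\alpha\chi)^{-1}+O(\varepsilon)$. The difference of means in (17) is at most the conditional expected number of differing links. Therefore

$$\mathcal E_k(F_g)\le(k-1)\Big(\frac{p^*(1-p^*)}{1-\alpha\chi}+O(\varepsilon)\Big).$$

Since $(k-1)/\binom n2=\rho$, (4) and (16) give

$$1-\lambda_k\le\rho\Big(\frac{1-2\chi}{1-\alpha\chi}+O(\varepsilon)\Big).$$

Thus $1-\lambda_k=(1+O(\varepsilon))\gamma$ for all large $n$. As $\varepsilon$ is arbitrary, (3) follows. ∎

**Proof of theorem 1, part 3.** Let a superscript $0$ denote the game with $\phi=\phi_S=\phi_N=0$ and the other parameters unchanged. It has the same threshold $\alpha_c<1$, and its $\beta$ is constant. Theorem 2 gives $1-\lambda_n^0\ge c/n$. The two potentials differ by $O(n)$, so $e^{-Cn}\le\pi/\pi^0\le e^{Cn}$.

Recall that $\mathcal E_k(f)=\frac12\sum_{S,S'}\pi(S)P_k(S,S')(f(S)-f(S'))^2$. Write each transition of $P_n^0$ as a path of at most $n$ one-coordinate changes within one player's block. Along such a path $\pi$ varies by a factor of at most $e^{Cn}$, because $h$ is bounded. Each one-coordinate change has $P_k$-probability at least $e^{-Cn}$ and lies on at most $n4^n$ paths.

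The Cauchy–Schwarz inequality along the paths gives $\mathcal E_n^0(f)\le e^{Cn}\mathcal E_k(f)$. Also $\operatorname{Var}_\pi f\le e^{Cn}\operatorname{Var}_{\pi^0}f$. By (4), $1-\lambda_k\ge e^{-Cn}$, and (8) bounds $\tau_k$. ∎
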